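\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\Large\bf Which energy-conserving solutions of the accelerated\\ differential inclusion come from smoothing?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Energy-conserving solutions of a second-order differential inclusion with convex objective are usually constructed as limits of Moreau--Yosida regularizations. We ask which solutions are such limits, when a perturbation vanishing in $L^1$ is allowed. For any radial smoothing kernel, the answer depends only on the velocity jumps. The quadratic kernel recovers every solution if the domain has no corners, and on a box it recovers exactly those whose impacts preserve the speed of each coordinate. In dimension at least two, a kernel recovers every solution for every objective if and only if it is rapidly varying. As a consequence, the set of solutions with given data is compact and connected.
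\end{abstract}

\section{Introduction}
This paper is concerned with the differential inclusion
\begin{equation}\label{eq:DI}
\gamma x''+\beta x'+\partial f(x)\ni\xi,\qquad x(0)=x_0,\quad x'(0+)=x_1,
\end{equation}
on a finite-dimensional Hilbert space $\cH$. Here $\gamma\in C^1([0,\infty))$ is positive, and the damping $\beta$ and the perturbation $\xi$ are continuous. The \emph{objective} $f$ is closed, convex and bounded below, and its domain has nonempty interior. After adding a constant we assume $f\geqslant0$. The choice $\gamma'=\mu-\gamma$, $\beta=\mu+\gamma$ gives the accelerated differential inclusion of Luo \cite{Luo}, and $\gamma=1$, $\beta=0$ gives the problem of Schatzman \cite{Schatzman}.

The velocity in \eqref{eq:DI} may jump on the boundary of $\dom f$, and one works with the energy-conserving solutions of \cite{Paoli,Schatzman}. They are not unique, even for a smooth obstacle and a smooth force \cite{Schatzman}; see also \cite{Ballard}. Existence is proved by replacing $f$ with its Moreau--Yosida regularization and extracting a convergent subsequence. Attouch, Cabot and Redont \cite{ACR} extended this construction to other epigraphical regularizations. In optimization it was used by Apidopoulos, Aujol and Dossal \cite{AAD} and by Luo \cite{Luo}. In particular, Luo proves a decay estimate for the regularized equation, in which $\xi$ enters through a weighted $L^1$ norm, and concludes that \emph{some} energy-conserving solution satisfies it.

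This suggests the converse question. \emph{Is every energy-conserving solution a limit of regularized trajectories, if $\xi$ may be changed by an amount that vanishes in $L^1$?} In other words, does the definition describe exactly the limits of smooth dynamics, or does it omit a further law that all such limits obey?

The closest earlier work is that of Buttazzo and Percivale \cite{BP1,BP2}. They compared the elastic bounce problem with its penalizations by $\Gamma$-convergence, first on a half-line and then for one smooth obstacle. We take from them the idea of letting the data vary with the penalty parameter. Corners behave differently. Paoli and Schatzman \cite{PS} studied the impact law selected there by a damped penalty, and Lange \cite{Lange} showed that the billiard flow in a polytope extends continuously through the corners only for alcoves. We know of no converse theorem for a general convex objective. There the domain may have corners, $\partial f$ may blow up at its boundary, and the reaction may have a singular continuous part as well as infinitely many atoms.

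We answer the question for the regularizations
\begin{equation}\label{eq:reg}
f_\lambda(x):=\min_{y\in\cH}\Big\{f(y)+\lambda\varphi\big(\nm{x-y}/\lambda\big)\Big\},\qquad\lambda>0,
\end{equation}
which are familiar from smoothing methods \cite{BT}. The Moreau--Yosida regularization has $\varphi(s)=s^2/2$. For every kernel $\varphi$, a solution is a limit if and only if each of its velocity jumps can be reproduced in isolation. This is always possible at a smooth boundary point (Theorem~\ref{thm:local}). At corners the quadratic kernel does impose a further law, which we determine for box constraints (Theorem~\ref{thm:box}). Our main result is that, for $\dim\cH\geqslant2$, all solutions for all objectives are recovered if and only if
\begin{equation}\label{eq:rapid}
\lim_{s\to\infty}\frac{\varphi(\theta s)}{\varphi(s)}=\infty\qquad\text{for every }\theta>1;
\end{equation}
see Theorem~\ref{thm:main}. This condition is known as rapid variation \cite{BGT}. It holds for $\cosh s-1$ and fails for every power. Thus any solution concept that contains the classical solutions and is closed under these limits contains all energy-conserving solutions.

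We close with some notation. Set $D=\overline{\dom f}$, and let $\cT(z)$ and $\cN(z)$ be the tangent and normal cones of $D$ at $z$. Recall that $e\in\inte\cT(z)$ if and only if $z+\ell e\in\inte D$ for some $\ell>0$. We fix a point $\bar x\in\inte D$, and write $B(z,R)$ for a closed ball. Integrable functions are identified with measures, and $|\eta|$ is the variation of a measure $\eta$. For a Lipschitz curve $y$ with $y'\in BV$, we define the measure $\cA y:=\gamma y''+\beta y'$. The initial data satisfy $x_0\in\dom f$ and $x_1\in\cT(x_0)$, as is necessary for a solution to exist.

Section~\ref{sec:pre} collects properties of $f_\lambda$ and of energy-conserving solutions. The main results are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:cons} deduces the connectedness of the solution set and extends Luo's estimate to all solutions. Two elementary lemmas are left to the appendix.

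\section{Regularization and Compactness}\label{sec:pre}
\subsection{Regularization with a kernel}
A \emph{kernel} is a convex function $\varphi\in C^2([0,\infty))$, positive on $(0,\infty)$, with $\varphi(0)=\varphi'(0)=0$ and $\varphi(s)/s\to\infty$ as $s\to\infty$. Put $\kappa=\varphi(\nm\cdot)$.

The minimum in \eqref{eq:reg} is attained, and the minimizers $y$ stay bounded when $x$ does. The convex function $f_\lambda$ is touched from above at $x$ by the $C^2$ function $f(y)+\lambda\kappa((\cdot-y)/\lambda)$. Hence $f_\lambda$ has a locally Lipschitz gradient, and
\begin{equation}\label{eq:grad}
\nabla f_\lambda(x)=\nabla\kappa\big((x-y)/\lambda\big)\in\partial f(y).
\end{equation}
In particular, $\nabla f_\lambda(x)$ is a nonnegative multiple of $x-y$. Moreover $0\leqslant f_\lambda\uparrow f$ as $\lambda\downarrow0$, so that
\begin{equation}\label{eq:liminf}
\liminf_{\lambda\to0}f_\lambda(z_\lambda)\geqslant f(z)\quad\text{whenever }z_\lambda\to z.
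\end{equation}

\begin{lem}\label{lem:shift}
Let $p\in\partial f(x)$. For all $u\in\cH$ and $\lambda>0$,
\begin{equation}\label{eq:dom}
\nm{\nabla f_\lambda(x+\lambda u)}\leqslant3\nm p+\varphi'(2\nm u).
\end{equation}
If $\nabla\kappa(u_0)=p$, then $\sup_{\lambda>0}\nm{\nabla f_\lambda(x+\lambda u)-p}\to0$ as $u\to u_0$.
\end{lem}
\begin{proof}
By \eqref{eq:grad}, there is $w$ such that $q:=\nabla f_\lambda(x+\lambda u)=\nabla\kappa(w)\in\partial f(x+\lambda(u-w))$. Monotonicity gives $\dual{q-p,u-w}\geqslant0$, and so
\[
\nm q\nm w\leqslant\nm q\nm u+\nm p(\nm u+\nm w).
\]
If $\nm w>2\nm u$, then $\nm q\leqslant3\nm p$. Otherwise $\nm q=\varphi'(\nm w)\leqslant\varphi'(2\nm u)$.

For the second claim, consider the convex function
\[
\psi(u)=\lambda^{-1}\big(f_\lambda(x+\lambda u)-f(x)\big)-\kappa(u_0)-\dual{p,u-u_0}.
\]
The subgradient inequalities for $f$ at $x$ and for $\kappa$ at $u_0$ give $\psi\geqslant0$. Taking $y=x$ in the minimum gives $\psi(u)\leqslant\kappa(u)-\kappa(u_0)-\dual{p,u-u_0}=o(\nm{u-u_0})$, uniformly in $\lambda$. For $\nm{u-u_0}\leqslant r$ we then have $r\nm{\nabla\psi(u)}\leqslant\max_{B(u,r)}\psi=o(r)$.
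\end{proof}

\subsection{Energy-conserving solutions}
The following definition is that of \cite{Luo,Paoli,Schatzman}, written for general $\gamma$ and $\beta$.

\begin{Def}\label{def:sol}
A locally Lipschitz curve $x:[0,\infty)\to\dom f$ with $x'\in BV_{loc}([0,\infty);\cH)$, $x(0)=x_0$ and $x'(0+)=x_1$ is an \emph{energy-conserving solution} of \eqref{eq:DI} if it has two properties.
\begin{itemize}
\item The measure $\omega:=\xi-\cA x$ on $(0,\infty)$ satisfies, for all $T>0$ and $y\in C([0,T];\cH)$,
\begin{equation}\label{eq:VI}
\int_0^T\big(f(y)-f(x)\big)\dd t\geqslant\int_{[0,T]}\dual{y-x,{\rm d}\omega}.
\end{equation}
\item For almost all $t>0$,
\begin{equation}\label{eq:energy}
f(x(t))+\frac{\gamma(t)}2\nm{x'(t)}^2=f(x_0)+\frac{\gamma(0)}2\nm{x_1}^2+\int_0^t\Big(\big(\tfrac12\gamma'-\beta\big)\nm{x'}^2+\dual{\xi,x'}\Big)\dd s.
\end{equation}
\end{itemize}
\end{Def}

Write the Lebesgue decomposition of a measure as $\omega=p\dd t+n|\omega_s|$, with $\nm n=1$. We use the following theorem of Rockafellar \cite{Rock}. For continuous $x$ with $f\circ x$ integrable, \eqref{eq:VI} holds for all $y$ if and only if, on $[0,T]$,
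\begin{equation}\label{eq:pointwise}
p(t)\in\partial f(x(t))\quad\text{a.e.},\qquad n(t)\in\cN(x(t))\quad|\omega_s|\text{-a.e.}
\end{equation}
Let $\omega_c$ be the nonatomic part of $\omega_s$, and set $m=|\omega_c|/\gamma$. The singular continuous part of $x''$ is then $-n\,m$.

\begin{lem}\label{lem:structure}
Let $x$ be an energy-conserving solution.
\begin{enumerate}
\item[(i)] The function $f\circ x$ is continuous on $[0,\infty)$.
\item[(ii)] For every $t>0$, we have $\nm{x'(t-)}=\nm{x'(t+)}$ and $x'(t-)-x'(t+)\in\cN(x(t))$.
\item[(iii)] For $m$-almost all $t$, the velocity has no jump at $t$, and $\pm x'(t)$ and $-n(t)$ belong to $\cT(x(t))$.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:pointwise} and \eqref{eq:dom}, $|f_\lambda(x(t))-f_\lambda(x(s))|\leqslant3\int_s^t\nm p\nm{x'}$ for $s<t$. Letting $\lambda\to0$ proves (i). Then (ii) follows from \eqref{eq:energy} and \eqref{eq:pointwise}.

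The jump times are countable, hence $m$-null. At all other times $\pm x'(t)\in\cT(x(t))$, because $x$ stays in $D$. The convex cone $\cT(x(t))$ also contains
\[
x(t+s)+x(t-s)-2x(t)=\int_0^sx''\big((t-r,t+r)\big)\dd r.
\]
By the Besicovitch differentiation theorem, $x''((t-r,t+r))/m((t-r,t+r))\to-n(t)$ as $r\to0$, for $m$-almost all $t$. Dividing by $\int_0^sm((t-r,t+r))\dd r$ and letting $s\to0$ gives (iii).
\end{proof}

For continuous $\xi_\lambda$, consider the regularized problem
\begin{equation}\label{eq:ODE}
\cA x_\lambda+\nabla f_\lambda(x_\lambda)=\xi_\lambda,\qquad x_\lambda(0)=x_0,\quad x_\lambda'(0)=x_1.
\end{equation}
Its solution is unique and satisfies \eqref{eq:energy} with $f_\lambda$ and $\xi_\lambda$ in place of $f$ and $\xi$. By Gronwall's inequality, $x_\lambda'$ and $f_\lambda(x_\lambda)$ are bounded on $[0,T]$ in terms of $\nm{\xi_\lambda}_{L^1(0,T)}$, uniformly in $\lambda$. In particular the solution is global. The next lemma is the standard compactness argument of \cite{ACR,Paoli,Schatzman}. We include it because both the kernel and the perturbation are more general here.

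\begin{lem}\label{lem:compact}
Let $\lambda\to0$ along a sequence, and let $\xi_\lambda\to\xi$ in $L^1_{loc}$. Then $\nabla f_\lambda(x_\lambda)$ is bounded in $L^1_{loc}$. A subsequence of $x_\lambda$ converges locally uniformly to an energy-conserving solution $x$, and along it
\begin{equation}\label{eq:L1conv}
x_\lambda'\to x'\quad\text{and}\quad f_\lambda(x_\lambda)\to f(x)\quad\text{in }L^1_{loc}([0,\infty)).
\end{equation}
\end{lem}
\begin{proof}
Set $q_\lambda=\nabla f_\lambda(x_\lambda)$, and choose $M,R>0$ with $f\leqslant M$ on $B(\bar x,R)$. Convexity gives $R\nm{q_\lambda}\leqslant M+\dual{q_\lambda,x_\lambda-\bar x}$. Substituting \eqref{eq:ODE} and integrating by parts bounds $q_\lambda$, and hence $x_\lambda''$, in $L^1_{loc}$. Along a subsequence, therefore, $x_\lambda\to x$ locally uniformly, $x_\lambda'\to x'\in BV_{loc}$ in $L^1_{loc}$, and $q_\lambda$ converges vaguely to a measure $\bar\omega$ on $[0,\infty)$. By \eqref{eq:liminf}, $f\circ x$ is locally bounded. For continuous $y$,
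\[
\int_0^Tf(y)\dd t\geqslant\int_0^Tf_\lambda(x_\lambda)\dd t+\int_0^T\dual{q_\lambda,y-x_\lambda}\dd t.
\]
The choice $y=x$, together with \eqref{eq:liminf}, proves \eqref{eq:L1conv}, and \eqref{eq:energy} follows. General $y$ gives \eqref{eq:VI} for $\bar\omega$ whenever $T$ is not an atom. Thus $\bar\omega$ satisfies \eqref{eq:pointwise}.

Finally, $x'(0+)=x_1-\nu$ with $\nu=\bar\omega(\{0\})/\gamma(0)\in\cN(x_0)$. The proof of Lemma~\ref{lem:structure}(i) used only \eqref{eq:pointwise}, so \eqref{eq:energy} yields $\nm{x_1-\nu}=\nm{x_1}$. Since $\dual{x_1,\nu}\leqslant0$, we get $\nu=0$.
\end{proof}

\section{Attainable Solutions}\label{sec:main}
\subsection{Main results}
\begin{Def}
An energy-conserving solution $x$ is \emph{attainable} with the kernel $\varphi$ if there are continuous functions $\xi_\lambda$, $\lambda>0$, such that $\xi_\lambda\to\xi$ in $L^1_{loc}$ and the solutions of \eqref{eq:ODE} converge locally uniformly to $x$ as $\lambda\to0$.
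\end{Def}

An \emph{impact} is a tuple $(t_0,z,v^-,v^+)$ with $t_0>0$, $z\in\dom f$, $\nm{v^-}=\nm{v^+}$ and $0\ne v^--v^+\in\cN(z)$. We always write
\begin{equation}\label{eq:impact}
v^\pm=\tau\mp an,\qquad a>0,\quad n\in\cN(z),\quad\nm n=1,\quad\dual{\tau,n}=0.
\end{equation}
By Lemma~\ref{lem:structure}, every velocity jump of a solution is an impact. An impact is \emph{regular} if $\tau\perp\cN(z)$, or equivalently $\pm\tau\in\cT(z)$. This is automatic when $\cN(z)$ is a ray.

\begin{Def}\label{def:resolved}
An impact is \emph{resolved} by $\varphi$ if there are $C^2$ curves $u_\lambda:[t_\lambda^-,t_\lambda^+]\to\cH$ with uniformly bounded velocities such that, as $\lambda\to0$,
\[
t_\lambda^\pm\to t_0,\qquad u_\lambda(t_\lambda^\pm)\to z,\qquad u_\lambda'(t_\lambda^\pm)\to v^\pm,\qquad f_\lambda(u_\lambda(t_\lambda^\pm))\to f(z),
\]
and $\int_{t_\lambda^-}^{t_\lambda^+}\nm{\gamma u_\lambda''+\nabla f_\lambda(u_\lambda)}\dd t\to0$.
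\end{Def}

\begin{thm}\label{thm:local}
Let $\varphi$ be any kernel. An energy-conserving solution is attainable if and only if each of its impacts is resolved. Every regular impact is resolved. In particular, all energy-conserving solutions are attainable if $D$ has only one unit normal at each point of $\partial D\cap\dom f$.
\end{thm}

\begin{thm}\label{thm:main}
Let $\dim\cH\geqslant2$, and fix $\gamma$, $\beta$ and a kernel $\varphi$. The following are equivalent.
\begin{enumerate}
\item[(i)] The kernel satisfies \eqref{eq:rapid}.
\item[(ii)] For every objective $f$ and all data $(\xi,x_0,x_1)$, every energy-conserving solution is attainable.
\item[(iii)] Every energy-conserving solution is attainable when $\xi=0$ and $f$ is the indicator function of a wedge, that is, of an intersection of two half-spaces with nonparallel boundaries.
\end{enumerate}
\end{thm}

\begin{rem}
The meaning of \eqref{eq:rapid} is easiest to see for an indicator function. It says that all level sets of $f_\lambda$ of fixed positive height lie at asymptotically the same distance from $D$. The trajectory then meets a rigid wall around a parallel body of $D$. On that wall, each normal direction of a corner of $D$ is the normal at a smooth point.
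\end{rem}

The third result covers the box-constrained quadratic programs considered in \cite{Luo}.

\begin{thm}\label{thm:box}
Let $\varphi(s)=s^2/2$. Let $f$ be the sum of a finite convex function $h$ on $\R^d$ and the indicator function of a compact box with nonempty interior. An energy-conserving solution $x=(x^1,\dots,x^d)$ is attainable if and only if
\begin{equation}\label{eq:coord}
|(x^i)'(t+)|=|(x^i)'(t-)|\qquad\text{for all }t>0\text{ and }1\leqslant i\leqslant d.
\end{equation}
\end{thm}

\begin{rem}
A solution that reaches the corner $0$ of $[0,1]^2$ with velocity $-(1,2)$ may leave in any direction of the quadrant, with speed $\sqrt5$. The Moreau--Yosida regularization allows only the outgoing velocity $(1,2)$, whereas the kernel $\cosh s-1$ allows all of them. The factor $1+\lambda\mu$ that multiplies $f_\lambda$ in \cite{Luo} makes no difference: by the $L^1$ bound on the gradients, it can be absorbed into $\xi_\lambda$.
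\end{rem}

\begin{rem}
The proof gives $\xi_\lambda-\xi\in C_c^\infty((0,\infty);\cH)$. This difference can be made to vanish in $L^1(0,\infty)$ with any prescribed locally bounded weight, including the weights of \cite{Luo}. We do not know whether $L^1$ can be replaced by $L^p$ for some $p>1$.
\end{rem}

The proofs rest on two lemmas. The first reproduces a single impact. The second replaces a general solution by an approximate one with finitely many impacts.

\subsection{A single impact}
\begin{lem}\label{lem:single}
An impact is resolved if (a) it is regular, or (b) $\varphi$ satisfies \eqref{eq:rapid}.
\end{lem}
\begin{proof}
We prescribe the tangential motion, solve the equation in the direction $n$ only, and show that the neglected part of the force is small. Use \eqref{eq:impact}, and put $\gamma_*=\gamma(t_0)$ and $E=\gamma_*a^2/2$.

\emph{Step 1: rescaling.} Define $\rho=\rho(\lambda)$ by $\lambda\varphi(\rho/\lambda)=1$. Then $\rho/\lambda\to\infty$, and $\rho\to0$ because $\varphi$ is superlinear. Set
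\[
W(r)=\lambda\varphi(\rho r/\lambda),\qquad g(Y)=f(z+\rho Y)-f(z),\qquad\Phi(X)=f_\lambda(z+\rho X)-f(z),
\]
so that $\Phi(X)=\min_Y\{g(Y)+W(\nm{X-Y})\}$. By convexity, $W(r)\leqslant r$ for $r\leqslant1$ and $W(r)\geqslant r$ for $r\geqslant1$. In case (b), $W(r)$ tends to $0$ for $r<1$ and to $\infty$ for $r>1$.

We have $\dom g\subset\cT(z)$, $g\geqslant-f(z)$ and $g(0)=0$. Lower semicontinuity of $f$ gives $g\geqslant-o(1)$ uniformly on bounded sets. Convexity gives $g\leqslant o(1)$ uniformly on compact subsets of $\inte\cT(z)$.

Fix a small $\delta>0$. Below, $o(1)$ refers to $\lambda\to0$ with $\delta$ fixed, and $C$ is independent of $\delta$ and $\lambda$. Take a unit vector $e\in\inte\cT(z)$, and define
\[
\begin{array}{llll}
\text{in case (a):}&r_0=\delta,&H=\max\{1,2E+f(z)\},&Y_0(s)=s\tau+\delta^2e;\\[2pt]
\text{in case (b):}&r_0=1-\delta,&H=2\delta,&Y_0(s)=0.
\end{array}
\]
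In both cases, uniformly for $0\leqslant s\leqslant S_0:=21H/a$,
\begin{equation}\label{eq:compare}
\nm{s\tau-Y_0(s)}\leqslant C\delta r_0,\qquad g(Y_0(s))\leqslant o(1),\qquad\Phi(s\tau+r_0n)\leqslant2\delta+o(1).
\end{equation}
Indeed, in case (a) we have $Y_0(s)\in\inte\cT(z)$ and $\nm{s\tau+r_0n-Y_0(s)}\leqslant2\delta$. In case (b) we have $\nm{s\tau+r_0n}^2\leqslant(1-\delta)^2+C\delta^2<1$.

\emph{Step 2: direction of the force.} Let $X=s\tau+rn$, where $0\leqslant s\leqslant S_0$, $r\geqslant r_0$ and $\Phi(X)\leqslant2E$. Let $Y$ be a minimizer in the formula for $\Phi(X)$. Then $\dual{Y,n}\leqslant0$ and $W(\nm{X-Y})\leqslant2E+f(z)$. For small $\lambda$ this gives
\begin{equation}\label{eq:depth}
r\leqslant\dual{X-Y,n}\leqslant\nm{X-Y}\leqslant r_0+H.
\end{equation}
Hence $Y$ is bounded and $\Phi(X)\geqslant g(Y)\geqslant-o(1)$.

Write $q=\nabla\Phi(X)=q_nn+q^\perp$ with $q^\perp\perp n$. By \eqref{eq:grad}, $q$ belongs to $\partial g(Y)$ and is a nonnegative multiple of $X-Y$. Therefore $q_n\geqslant0$, and
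\[
\nm q\nm{X-Y}-rq_n-\dual{q,s\tau-Y_0(s)}=\dual{q,Y_0(s)-Y}\leqslant g(Y_0(s))-g(Y)\leqslant o(1).
\]
By \eqref{eq:compare} and \eqref{eq:depth}, this implies $\nm q-q_n\leqslant C\delta\nm q+o(1)$. Since $\nm{q^\perp}^2\leqslant2\nm q(\nm q-q_n)$, we obtain for small $\delta$
\begin{equation}\label{eq:direction}
\nm{q^\perp}\leqslant C\sqrt\delta\,q_n+o(1),
\end{equation}
uniformly in such $X$.

\emph{Step 3: normal motion.} Let $X(s)=s\tau+r(s)n$, where
\[
\gamma_*r''=-\dual{\nabla\Phi(X),n},\qquad r(0)=r_0,\quad r'(0)=a.
\]
The function $\mathcal E=\frac12\gamma_*r'^2+\Phi(X)$ satisfies $\mathcal E'=\dual{q^\perp,\tau}$ and $|\mathcal E(0)-E|\leqslant2\delta+o(1)$. Let $S$ be the first positive time at which $r=r_0$, or $|\mathcal E-E|=E/4$, or $s=S_0$. Step 2 applies on $[0,S]$. There $r$ is concave, takes values in $[r_0,r_0+H]$, and satisfies $|r'|\leqslant2a$. Hence $\int_0^Sq_n\leqslant3\gamma_*a$, and \eqref{eq:direction} gives
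\begin{equation}\label{eq:small}
\int_0^S\nm{q^\perp}\dd s+\max_{[0,S]}|\mathcal E-E|\leqslant C\sqrt\delta+o(1).
\end{equation}
This excludes the second alternative. Next, \eqref{eq:compare} and the convexity of $\Phi$ give
\[
E/2\leqslant\mathcal E(s)-\Phi(s\tau+r_0n)\leqslant\tfrac12\gamma_*r'^2+Hq_n.
\]
Since $\int_0^S|r'|\leqslant2H$, integration yields $SE/2\leqslant5\gamma_*aH$. Thus $S\leqslant20H/a<S_0$, and so $r(S)=r_0$ and $r'(S)\leqslant0$. It follows that $|\Phi(X)|\leqslant2\delta+o(1)$ at $s=0$ and $s=S$. By \eqref{eq:small}, $|r'(S)+a|\leqslant C\sqrt\delta+o(1)$.

Finally set $u_\lambda(t_0+\rho s)=z+\rho X(s)$ for $0\leqslant s\leqslant S$. Its speed is at most $\nm\tau+2a$, and
\[
\int\nm{\gamma u_\lambda''+\nabla f_\lambda(u_\lambda)}\dd t\leqslant\int_0^S\nm{q^\perp}\dd s+3a\max_{[t_0,t_0+\rho S]}|\gamma-\gamma_*|\leqslant C\sqrt\delta+o(1).
\]
All requirements of Definition~\ref{def:resolved} are met if $\delta$ tends to zero slowly enough with $\lambda$.
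\end{proof}

\subsection{Reduction to finitely many impacts}
We now trade the singular continuous reaction for many small regular impacts. This displaces the curve, and the displacement has to point strictly into $D$ so that the subgradients stay under control.

\begin{lem}\label{lem:finite}
Let $x$ be an energy-conserving solution and let $T,\varepsilon>0$. There exist
\begin{itemize}
\item a Lipschitz curve $y:[0,T]\to\dom f$ with $y'\in BV$, equal to $x$ near $0$;
\item an integrable function $\tilde p$ with $\tilde p(t)\in\partial f(y(t))$ almost everywhere;
\item a finite set $Z\subset(0,T)$ and impacts $(t,y(t),v_t^-,v_t^+)$, $t\in Z$, each of which is regular or is an impact of $x$,
\end{itemize}
such that
\begin{equation}\label{eq:finite}
\max_{[0,T]}\nm{y-x}+|\cA y+\tilde p-\xi|\big((0,T)\setminus Z\big)+\sum_{t\in Z}\sum_\pm\nm{y'(t\pm)-v_t^\pm}\leqslant\varepsilon.
\end{equation}
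\end{lem}
\begin{proof}
It is enough to obtain the bound $C\varepsilon$ with $C$ independent of $\varepsilon$. Choose a finite set $Z_0\subset(0,T)$ of jump times such that the other atoms of $\omega$ in $(0,T)$ have total mass at most $\varepsilon$. By Lusin's theorem there is a compact Lebesgue-null set $K\subset(0,T)\setminus Z_0$ with $m((0,T)\setminus K)\leqslant\varepsilon$, on which $n$ is continuous. We may also assume that $n(t)\in\cN(x(t))$ and the conclusions of Lemma~\ref{lem:structure}(iii) hold at every $t\in K$.

For $t\in K$, the vector $-n(t)$ lies in $\cT(x(t))$, so it is a limit of vectors of $\inte\cT(x(t))$. By compactness, $K$ is covered by finitely many open intervals $I_i$, with vectors $e_i$ and positive numbers $\ell_i,M,R$, such that
\[
\nm{e_i+n(t)}<\varepsilon\quad\text{for }t\in K\cap I_i,\qquad f\leqslant M\ \text{ on }B(x(t)+\ell_ie_i,R)\quad\text{for }t\in I_i.
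\]
Lemma~\ref{lem:cone}(i) provides a constant $C_1\geqslant1$ such that
\begin{equation}\label{eq:C1}
\dist\big(0,\partial f(x(t)+se_i)\big)\leqslant C_1(1+\nm{p(t)})\quad\text{for almost all }t\in I_i\text{ and all }0\leqslant s<\ell_i.
\end{equation}

Let $U$ be the set of points within a small distance of $K$. It is a finite union of disjoint closed intervals $J$, and its measure tends to zero with that distance. We can therefore arrange that $U\subset(0,T)\setminus Z_0$, that each $J$ lies in some $I_i$, and that
\begin{equation}\label{eq:U}
C_1\int_U(1+\nm p)\dd t\leqslant\varepsilon.
\end{equation}
Write $e_J$ for the corresponding $e_i$. Apply Lemma~\ref{lem:balanced} on each $J$ to $m|_{K\cap J}$, with a parameter $\delta$ to be chosen last. Extend the resulting functions $w_J$ by zero, and set
\[
y=x+\sum_Jw_Je_J.
\]
For small $\delta$, this curve lies in $\dom f$ and \eqref{eq:C1} applies to it. Let $\tilde p=p$ outside $U$, and let $\tilde p$ be the element of least norm of $\partial f(y)$ on $U$. Let $Z$ consist of $Z_0$ and all nodes $t_j$ given by Lemma~\ref{lem:balanced}.

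At times in $Z_0$ we use the impacts of $x$. At a node $t_j\in K\cap J$ we have $y(t_j)=x(t_j)$ and $y'(t_j\pm)=x'(t_j)\pm a_je_J$, and we take
\[
v_{t_j}^\pm=x'(t_j)\mp a_jn(t_j).
\]
This is a regular impact, since $\pm x'(t_j)\in\cT(x(t_j))$. The last sum in \eqref{eq:finite} is at most $\varepsilon\sum2a_j\leqslant\varepsilon m(K)$.

It remains to bound $\cA y+\tilde p-\xi=\tilde p-\omega+\sum_J\cA(w_Je_J)$ outside $Z$. Its singular continuous part equals $-\gamma(n+e_J)m$ on $K\cap J$ and $-\gamma nm$ outside $K$, so it has mass at most $C\varepsilon$. The remaining atoms of $\omega$ have mass at most $\varepsilon$, and $\nm{\tilde p-p}_{L^1}\leqslant2\varepsilon$ by \eqref{eq:C1} and \eqref{eq:U}. The only other terms are $\beta w_J'e_J$ and the atoms at the endpoints of the intervals $J$. These tend to zero with $\delta$, and so does $\max\nm{y-x}$.
\end{proof}

\subsection{Proofs of the main results}
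\noindent{\bf Proof of Theorem~\ref{thm:local}.}
Regular impacts are resolved by Lemma~\ref{lem:single}, so only the equivalence needs proof.

Suppose that $x$ is attainable and has an impact at $t_0$. By Lemma~\ref{lem:compact}, \eqref{eq:L1conv} holds for the whole family. Choose $\sigma_\lambda\to0$ so slowly that the errors in \eqref{eq:L1conv} on $[0,t_0+1]$ are $o(\sigma_\lambda)$. Then there are times $t_\lambda^-\in(t_0-\sigma_\lambda,t_0)$ and $t_\lambda^+\in(t_0,t_0+\sigma_\lambda)$ at which $x_\lambda'-x'$ and $f_\lambda(x_\lambda)-f(x)$ tend to zero. Since $f\circ x$ is continuous, the restrictions of $x_\lambda$ to $[t_\lambda^-,t_\lambda^+]$ resolve the impact.

Conversely, suppose that all impacts of $x$ are resolved. Fix $T,\varepsilon>0$, and take $y,\tilde p,Z$ from Lemma~\ref{lem:finite}. All impacts listed there are resolved. For small $\lambda$ we construct a curve $y_\lambda$ near $y$ whose residual
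\[
\eta_\lambda:=\cA y_\lambda+\nabla f_\lambda(y_\lambda)-\xi
\]
has small total variation.

\emph{Step 1: near an impact.} Let $t_0\in Z$ and $z=y(t_0)$, and let $u_\lambda$ be as in Definition~\ref{def:resolved}. For a small $\theta>0$ put
\[
d=\theta(\bar x-z),\qquad e=y'(t_0+)+d\in\inte\cT(z).
\]
For small $\sigma>0$ and then small $\lambda$, define
\[
y_\lambda(t)=\begin{cases}
u_\lambda(t),&t_\lambda^-\leqslant t\leqslant t_\lambda^+,\\
u_\lambda(t_\lambda^+)+(t-t_\lambda^+)e,&t_\lambda^+\leqslant t\leqslant t_0+\sigma,\\
y(t)+(t_0+2\sigma-t)d_\lambda,&t_0+\sigma\leqslant t\leqslant t_0+2\sigma,
\end{cases}
\]
where $d_\lambda$ is determined by continuity at $t_0+\sigma$. In this step, limits are taken first in $\lambda$ and then in $\sigma$. In that sense $d_\lambda\to d$.

The velocities are bounded, so $\beta y_\lambda'-\xi$ contributes $O(\sigma)$ to the residual. The remaining contribution of the first piece tends to zero by Definition~\ref{def:resolved}.

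For the second piece, choose $\ell,R,M>0$ with $f\leqslant M$ on $B(z+\ell e,2R)$. Lemma~\ref{lem:cone}(ii) for $f_\lambda$, together with $f_\lambda(u_\lambda(t_\lambda^+))\to f(z)$ and \eqref{eq:liminf}, gives
\[
R\limsup_{\lambda\to0}\int_{t_\lambda^+}^{t_0+\sigma}\nm{\nabla f_\lambda(y_\lambda)}\dd t\leqslant M\sigma+\ell f(z)-(\ell-\sigma)f(z+\sigma e).
\]
By lower semicontinuity of $f$, the left side tends to zero with $\sigma$.

On the third piece, $y(t)+d_\lambda/\theta$ is close to $\bar x$. We apply Lemma~\ref{lem:cone}(i) to $f_\lambda$, with base point $y(t)$, direction $d_\lambda$ and $\ell=1/\theta$. By \eqref{eq:dom}, this gives $\nm{\nabla f_\lambda(y_\lambda)}\leqslant C(1+\nm{\tilde p})$, with $C$ independent of $\lambda$ and $\sigma$. So the integral of the gradient over this piece also tends to zero.

It remains to count $y_\lambda''$ on $[t_\lambda^+,t_0+2\sigma]$, when $y_\lambda$ is continued by $y$. The velocity jumps at $t_\lambda^+$ and $t_0+\sigma$ tend to $e-v_{t_0}^+$ and $-2d$. The variation on $(t_0+\sigma,t_0+2\sigma]$ is at most $|y''|((t_0,t_0+2\sigma])+\nm{d_\lambda}$, which tends to $\nm d$.

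We make the same construction on $[t_0-2\sigma,t_\lambda^-]$ with time reversed, using $-y'(t_0-)+d$ in place of $e$. Altogether,
\[
\limsup_{\sigma\to0}\limsup_{\lambda\to0}|\eta_\lambda|\big([t_0-2\sigma,t_0+2\sigma]\big)\leqslant\gamma(t_0)\Big(\sum_\pm\nm{y'(t_0\pm)-v_{t_0}^\pm}+8\nm d\Big).
\]
Since $Z$ is finite, we can fix $\theta$ and then $\sigma$ so that these intervals are disjoint subsets of $(0,T)$ with the following property. For all small $\lambda$, their union has $|\eta_\lambda|$-mass at most $C\varepsilon$, and $\nm{y_\lambda-y}\leqslant\varepsilon$ on it. From here on $C$ is independent of $\varepsilon$ and $\lambda$.

\emph{Step 2: away from the impacts.} Let $G$ be the complement of these intervals in $(0,T)$. The map $\nabla\kappa$ is onto and has a locally bounded Borel right inverse $\pi$. Choose $L$ with $4\int_{\{\nm{\tilde p}>L\}}\nm{\tilde p}<\varepsilon$. Let $b_0=\pi(\tilde p)$ where $\nm{\tilde p}\leqslant L$, and $b_0=0$ elsewhere. Take uniformly bounded $b_j\in C_c^\infty(G;\cH)$ converging to $b_0$ almost everywhere in $G$. Lemma~\ref{lem:shift} and Fatou's lemma, with the majorant from \eqref{eq:dom}, yield
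\[
\limsup_{j\to\infty}\int_G\sup_{\lambda>0}\nm{\nabla f_\lambda(y+\lambda b_j)-\tilde p}\dd t<\varepsilon.
\]
Fix a large $j$, and set $y_\lambda=y+\lambda b_j$ on $G$. Then \eqref{eq:finite} gives $|\eta_\lambda|(G)\leqslant2\varepsilon+\lambda\nm{\cA b_j}_{L^1}$. Hence, for all small $\lambda$,
\[
|\eta_\lambda|\big((0,T)\big)+\max_{[0,T]}\nm{y_\lambda-x}\leqslant C\varepsilon,\qquad y_\lambda(0)=x_0,\quad y_\lambda'(0+)=x_1.
\]

\emph{Step 3: smoothing the residual.} Fix such a $\lambda$. Truncation and mollification give $\zeta_k\in C_c^\infty((0,T);\cH)$ with $\nm{\zeta_k}_{L^1}\leqslant|\eta_\lambda|((0,T))$, such that
\[
P_k(t):=\int_0^t\zeta_k\dd s-\eta_\lambda((0,t))
\]
tends to zero in $L^1(0,T)$. Let $X_k$ solve \eqref{eq:ODE} with right side $\xi+\zeta_k$. These curves are uniformly bounded on $[0,T]$, and $\nabla f_\lambda$ is Lipschitz on bounded sets. Subtracting the equations for $X_k$ and $y_\lambda$ and integrating once gives, for almost all $t$,
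\[
\nm{X_k'(t)-y_\lambda'(t)}\leqslant C_\lambda\Big(\nm{P_k(t)}+\int_0^t\nm{X_k'-y_\lambda'}\dd s\Big).
\]
By Gronwall's inequality, $X_k\to y_\lambda$ uniformly on $[0,T]$.

Thus, for every $T,\varepsilon>0$ and all small $\lambda$, a smooth perturbation of $L^1$ norm at most $C\varepsilon$ brings the solution of \eqref{eq:ODE} within $C\varepsilon$ of $x$ on $[0,T]$. A diagonal choice of $T$ and $\varepsilon$ shows that $x$ is attainable.\qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:main}.}
Theorem~\ref{thm:local} and Lemma~\ref{lem:single} show that (i) implies (ii), and (iii) is a special case of (ii). Assume (iii). We work in $\R^2$, since for the product of a planar wedge with a subspace the first two coordinates of \eqref{eq:ODE} decouple from the others.

Fix $0<\alpha\leqslant1/4$, and set
\[
n_\pm=(\pm\sin\alpha,\cos\alpha),\qquad\tau_\pm=(\cos\alpha,\mp\sin\alpha),\qquad D=\{w:\dual{n_-,w}\leqslant0,\ \dual{n_+,w}\leqslant0\}.
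\]
Let $f$ be the indicator function of $D$. Then $f_\lambda=W(\dist(\cdot,D))$, where now $W(r)=\lambda\varphi(r/\lambda)$. All gradients of $f_\lambda$ lie in the cone $N=\cN(0)$ generated by $n_-$ and $n_+$.

Let $c$ solve $\gamma c''+\beta c'=0$ with $c(1)=0$ and $c'(1)=1$, so that $c'>0$. Define $x(t)=c(t)\tau_-$ for $t\leqslant1$ and $x(t)=c(t)\tau_+$ for $t\geqslant1$. This curve arrives along one side of $D$ and leaves along the other. It is an energy-conserving solution with $\xi=0$, because $\tau_--\tau_+=(0,2\sin\alpha)\in N$. By (iii), it is the limit of solutions $x_\lambda$ of \eqref{eq:ODE} with $\xi_\lambda\to0$.

Let $\Gamma$ be the union of $N$ and the vertical axis. Its complement has a left component $\Omega_-$ and a right component $\Omega_+$. Writing $w=(w^1,w^2)$, we have
\begin{equation}\label{eq:regions}
\dist(w,D)=\max\{\dual{n_\pm,w},0\}\ \text{ on }\Omega_\pm,\qquad|w^1|\leqslant\alpha\dist(w,D)\ \text{ on }\Gamma.
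\end{equation}
Let $t^-$ and $t^+$ be the first and last times in $[0,2]$ at which $x_\lambda\in\Gamma$. For small $\lambda$ they exist, and both tend to $1$.

While $x_\lambda$ is in $\Omega_\pm$, its component along $\tau_\pm$ solves a linear equation. Moreover, the normal energy $\mathcal E_\pm=\frac\gamma2\dual{n_\pm,x_\lambda'}^2+f_\lambda(x_\lambda)$ satisfies $|\mathcal E_\pm'|\leqslant C(\mathcal E_\pm+\nm{\xi_\lambda})$ there. We have $\mathcal E_-(0)=0$. By \eqref{eq:L1conv}, there are times in $[3/2,2]$ at which $x_\lambda'-x'$ and $\mathcal E_+$ tend to zero. Gronwall's inequality, applied forward from $0$ and backward from those times, gives
\begin{equation}\label{eq:ends}
x_\lambda'(t^\pm)\to\tau_\pm,\qquad W(r_\lambda)\to0,\quad\text{where }r_\lambda:=\max_\pm\dist(x_\lambda(t^\pm),D).
\end{equation}

For $t^-\leqslant t\leqslant t^+$, equation \eqref{eq:ODE} shows that $\tau_--x_\lambda'(t)$ and $x_\lambda'(t)-\tau_+$ are both within $o(1)$ of $N$. Every $v\in(\tau_--N)\cap(\tau_++N)$ satisfies $|v^2|\leqslant\sin\alpha$ and $|v^1-\cos\alpha|\leqslant\sin\alpha\tan\alpha$. Hence, for small $\lambda$, on $[t^-,t^+]$ we have
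\[
(x_\lambda^1)'\geqslant2/3,\qquad|\dual{u,x_\lambda'}|\leqslant3\alpha\quad\text{for all unit vectors }u\in N.
\]
The first bound and \eqref{eq:regions} give $t^+-t^-\leqslant3\alpha r_\lambda$. The second then gives $\dist(x_\lambda,D)\leqslant(1+9\alpha^2)r_\lambda$ on this interval. The velocity changes there by $2\sin\alpha+o(1)$ in norm, so for small $\lambda$
\[
\gamma(1)\alpha\leqslant\int_{t^-}^{t^+}\nm{\nabla f_\lambda(x_\lambda)}\dd t\leqslant3\alpha r_\lambda W'\big((1+9\alpha^2)r_\lambda\big).
\]
Put $\theta=1+12\alpha^2$ and $c_0=\gamma(1)\alpha^2$. By convexity, $W(\theta r_\lambda)\geqslant3\alpha^2r_\lambda W'((1+9\alpha^2)r_\lambda)\geqslant c_0$. With $s_\lambda=r_\lambda/\lambda$, this and \eqref{eq:ends} read
\begin{equation}\label{eq:gap}
\lambda\varphi(s_\lambda)\to0,\qquad\lambda\varphi(\theta s_\lambda)\geqslant c_0\quad\text{for all small }\lambda.
\end{equation}

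Given $A>0$ and a large $s$, take $\lambda=c_0/(A\varphi(s))$. The first relation in \eqref{eq:gap} forces $s_\lambda\leqslant s$, and the second gives $\varphi(\theta s)\geqslant A\varphi(s)$. Thus $\varphi(\theta s)/\varphi(s)\to\infty$. Since $\alpha$ can be arbitrarily small and $\varphi$ is increasing, \eqref{eq:rapid} follows.\qed

\begin{rem}
Suppose that $\varphi(2s)\leqslant C\varphi(s)$ for large $s$, as is the case for all powers. Then \eqref{eq:gap} fails along every sequence $\lambda\to0$. For such kernels the solution above is not even a subsequential limit.
\end{rem}

\noindent{\bf Proof of Theorem~\ref{thm:box}.}
Assume \eqref{eq:coord}. If the $i$th constraint is active at an impact, then the $i$th components of $v^-$ and $v^+$ have nonpositive product, so their sum is zero. The normal cone lies in the span of the active coordinate directions. Hence every impact is regular, and Theorem~\ref{thm:local} applies.

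Conversely, let $x$ be attainable, and let $P$ be the projection onto the box. The minimizer $y$ defining $f_\lambda(w)$ satisfies $y=P(w-\lambda q)$ for some $q\in\partial h(y)$. Since $\partial h$ is bounded on the box,
\[
\nm{\nabla f_\lambda(w)-\lambda^{-1}(w-Pw)}=\lambda^{-1}\nm{Pw-y}\leqslant C.
\]
Fix $i$ and $T$. Let $r_\lambda$ be the $i$th component of $x_\lambda-Px_\lambda$, and put
\[
\mathcal E_\lambda=\frac\gamma2\big|(x_\lambda^i)'\big|^2+\frac{r_\lambda^2}{2\lambda}.
\]
By \eqref{eq:ODE}, $|\mathcal E_\lambda'|\leqslant C(1+\nm{\xi_\lambda})$ on $[0,T]$. So a subsequence of $\mathcal E_\lambda$ converges uniformly to a continuous function. Now $r_\lambda\to0$ uniformly, and $r_\lambda/\lambda$ is bounded in $L^1(0,T)$ by Lemma~\ref{lem:compact}. Hence $r_\lambda^2/\lambda\to0$ in $L^1(0,T)$. By \eqref{eq:L1conv}, $|(x^i)'|$ agrees almost everywhere with a continuous function, which proves \eqref{eq:coord}.\qed

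\section{Connectedness and Decay}\label{sec:cons}
In this section we take $\varphi(s)=\cosh s-1$. By Theorem~\ref{thm:local} and Lemma~\ref{lem:single}, every energy-conserving solution is then attainable, in any dimension. Because one family $f_\lambda$ serves all solutions, we can interpolate between them. This extends Kneser's theorem for ordinary differential equations \cite[Chapter II]{Hartman} to elastic impacts.

\begin{coro}
For any objective and any data $(\xi,x_0,x_1)$, the set $\Sigma$ of energy-conserving solutions is nonempty, compact and connected for locally uniform convergence. In particular, there is either one solution or a continuum of them, and $\{x(t):x\in\Sigma\}$ is compact and connected for every $t$.
\end{coro}
\begin{proof}
Fix a metric for locally uniform convergence. By Lemma~\ref{lem:compact}, $\Sigma$ is nonempty. Given a sequence in $\Sigma$, approximate its $j$th member within $1/j$ by a solution of \eqref{eq:ODE}, with $\lambda_j\to0$ and $\xi_{\lambda_j}\to\xi$. Lemma~\ref{lem:compact} then gives a subsequence that converges in $\Sigma$.

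Suppose that $\Sigma$ is the union of disjoint nonempty compact sets $\Sigma_0$ and $\Sigma_1$. Take perturbations $\xi_\lambda^0$ and $\xi_\lambda^1$ that attain one member of each. The solution of \eqref{eq:ODE} with right side $(1-\theta)\xi_\lambda^0+\theta\xi_\lambda^1$ depends continuously on $\theta\in[0,1]$. For small $\lambda$, some $\theta_\lambda$ therefore makes it equidistant from $\Sigma_0$ and $\Sigma_1$. These right sides still converge to $\xi$. By Lemma~\ref{lem:compact}, some member of $\Sigma$ is equidistant from $\Sigma_0$ and $\Sigma_1$, which is impossible.
\end{proof}

Estimates for smooth objectives also pass to all solutions. We illustrate this with the estimate obtained in \cite[Section 2.3]{Luo} for one solution.

\begin{coro}
Let $\gamma'=\mu-\gamma$ and $\beta=\mu+\gamma$, with $\mu\geqslant0$. Assume that $f-\frac\mu2\nm\cdot^2$ is convex and that $x^*$ minimizes $f$. For any energy-conserving solution, set
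\[
\mathcal L(t)=f(x(t))-f(x^*)+\frac{\gamma(t)}2\nm{x(t)+x'(t+)-x^*}^2.
\]
Then, for all $t\geqslant0$,
\begin{equation}\label{eq:decay}
\mathcal L(t)\leqslant e^{-t}\bigg(2\mathcal L(0)+\Big(\int_0^t\frac{e^{s/2}}{\sqrt{\gamma(s)}}\nm{\xi(s)}\dd s\Big)^2\bigg).
\end{equation}
\end{coro}
\begin{proof}
The function $g=f-\frac\mu2\nm{\cdot-x^*}^2$ is an objective with minimizer $x^*$, and $x$ is an energy-conserving solution for $g$ with right side $\xi-\mu(x-x^*)$. Take curves $x_\lambda$ that attain it. They solve $\cA x_\lambda+\nabla G_\lambda(x_\lambda)=\xi_\lambda$, where $G_\lambda=g_\lambda+\frac\mu2\nm{\cdot-x^*}^2$ and $\xi_\lambda\to\xi$ in $L^1_{loc}$. The function $G_\lambda$ is $\mu$-strongly convex and has minimum $f(x^*)$ at $x^*$.

Define $\mathcal L_\lambda$ from $G_\lambda$ and $x_\lambda$ in the same way as $\mathcal L$, and put $v_\lambda=x_\lambda+x_\lambda'$. As in \cite{Luo}, differentiation gives
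\[
\begin{aligned}
\mathcal L_\lambda'&=-\dual{\nabla G_\lambda(x_\lambda),x_\lambda-x^*}+\frac\mu2\nm{x_\lambda-x^*}^2-\frac\mu2\nm{x_\lambda'}^2-\frac\gamma2\nm{v_\lambda-x^*}^2+\dual{\xi_\lambda,v_\lambda-x^*}\\
&\leqslant-\mathcal L_\lambda+\nm{\xi_\lambda}\sqrt{2\mathcal L_\lambda/\gamma}.
\end{aligned}
\]
Integrating the resulting inequality for $\sqrt{e^t\mathcal L_\lambda}$ proves \eqref{eq:decay} for $\mathcal L_\lambda$ and $\xi_\lambda$. By \eqref{eq:L1conv}, the bound passes to $\mathcal L$ for almost all $t$. It holds for all $t$ because $\mathcal L$ is right-continuous.
\end{proof}

\appendix
\section{Two Auxiliary Lemmas}
The first lemma controls subgradients along a segment that points into the domain.

\begin{lem}\label{lem:cone}
Let $F:\cH\to[0,\infty]$ be closed and convex, let $y\in\dom F$, and suppose that $F\leqslant M$ on $B(y+\ell e,R)$, where $\ell,R>0$.
\begin{enumerate}
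\item[(i)] If $p\in\partial F(y)$ and $0\leqslant s<\ell$, then $\partial F(y+se)$ has an element of norm at most $\nm p+(M+\ell\nm e\nm p)/R$.
\item[(ii)] If $F$ is $C^1$ and $0\leqslant\sigma<\ell$, then
\[
R\int_0^\sigma\nm{\nabla F(y+se)}\dd s\leqslant M\sigma+\ell F(y)-(\ell-\sigma)F(y+\sigma e).
\]
\end{enumerate}
\end{lem}
\begin{proof}
The case $s=0$ of (i) is trivial. For $0<s<\ell$, the point $y+se$ is interior to $\dom F$, so it has a subgradient $q$. Testing the subgradient inequality on $B(y+\ell e,R)$ gives
\[
R\nm q\leqslant M-(\ell-s)\dual{q,e}.
\]
For (i), use $\dual{q,e}\geqslant\dual{p,e}$, which follows from monotonicity. For (ii), note that $\dual{q,e}=\frac{\rm d}{{\rm d}s}F(y+se)$, integrate by parts, and use $F\geqslant0$.
\end{proof}

The second lemma constructs a small elastic bouncing motion under a force that is only a measure. Equality of the incoming and outgoing speeds is Lloyd's optimality condition for least squares quantization \cite{Lloyd}. The argument is analogous to Birkhoff's construction of billiard orbits from inscribed polygons of maximal perimeter.

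\begin{lem}\label{lem:balanced}
Let $m$ be a finite nonnegative measure without atoms on a compact interval $J$, and let $\delta>0$. There are a function $w\geqslant0$ on $J$, vanishing at both endpoints and with Lipschitz constant at most $\delta$, finitely many nodes $t_j\in\operatorname{supp}m\cap\inte J$, and numbers $a_j>0$, such that
\[
w''=-m+\sum_j2a_j\delta_{t_j}\ \text{ in }\inte J,\qquad w(t_j)=0,\qquad w'(t_j\pm)=\pm a_j,\qquad\sum_j2a_j\leqslant m(J).
\]
Here $\delta_t$ denotes the Dirac mass at $t$.
\end{lem}
\begin{proof}
Let $J=[b,c]$ and $V(t)=m([b,t])$. This function is continuous and nondecreasing. Among step functions with at most $N$ pieces and values in $[0,m(J)]$, let $Q$ minimize $\int_J(Q-V)^2$. A minimizer exists by compactness. Discard empty pieces and merge adjacent pieces with equal values. By minimality, the value $Q_j$ on each piece is the mean of $V$ over that piece. Hence $Q_j<Q_{j+1}$.

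Let $t_j$ separate the pieces with values $Q_j$ and $Q_{j+1}$. Varying $t_j$ with the values fixed gives $V(t_j)=(Q_j+Q_{j+1})/2$. If $t_j\notin\operatorname{supp}m$, then $V$ is constant near $t_j$, and a small shift of $t_j$ produces another minimizer with the same values. But the shift changes the mean of $V$ over the $j$th piece, since $V(t_j)\ne Q_j$. This contradiction shows that $t_j\in\operatorname{supp}m$.

Set $w(t)=\int_b^t(Q-V)$ and $a_j=(Q_{j+1}-Q_j)/2$. On each piece, $w$ is concave and vanishes at the endpoints, so $w\geqslant0$. The stated relations follow. As $N\to\infty$, the nondecreasing functions $Q$ converge in $L^2$ to the continuous function $V$, and they take values in $[V(b),V(c)]$. The convergence is therefore uniform, and $|w'|\leqslant\delta$ for large $N$.
\end{proof}

\end{document}
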